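\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\bx{{\boldsymbol x}}
\def\ba{{\boldsymbol a}}
\def\by{{\boldsymbol y}}
\def\bh{{\boldsymbol h}}
\def\bA{{\boldsymbol A}}
\def\bS{{\boldsymbol S}}
\def\bI{{\boldsymbol I}}
\def\bSigma{{\boldsymbol \Sigma}}
\def\bzeta{{\boldsymbol \zeta}}
\def\cD{{\mathcal D}}
\def\cC{{\mathcal C}}
\def\cT{{\mathcal T}}
\def\sQ{{\sf Q}}
\def\du{\delta_{\rm u}}
\def\de{{\rm d}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\title{The Weak Recovery Threshold of Phase Retrieval\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

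\begin{document}
\maketitle

\begin{abstract}
\noindent A signal $\bx$, uniform on the unit sphere of $\C^d$ or $\R^d$, is observed through $n$ intensities $y_i=|\ba_i^*\bx|^2+w_i$ with Gaussian sensing vectors. How large must $\delta=\lim n/d$ be for some estimator to be correlated with $\bx$? Mondelli and Montanari answered this question in the limit of vanishing noise. At a fixed noise level they showed that a spectral method succeeds above an explicit value $\du$, but their lower bound does not reach $\du$.

We close this gap for Gaussian noise of any variance and, more generally, for every log-concave noise density. For $\delta\le\du$ no estimator has positive asymptotic correlation with the signal. For $\delta>\du$ the squared correlation is at most $\delta-\du$ in the complex case and $2(\delta-\du)$ in the real case. We also find the exact slope of the optimal squared correlation at $\du$, and show that spectral methods attain it. Without log-concavity, $\du$ can exceed the true threshold by an arbitrarily large factor.

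The main step is a global inequality for the scalar channel associated with the problem. We prove it by a monotonicity argument along a pure birth process, which rests on a moment inequality for log-concave functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the estimation of a unit vector $\bx\in\F^d$, with $\F\in\{\C,\R\}$, from the measurements
\begin{equation}\label{eq:model}
y_i=|\ba_i^*\bx|^2+w_i,\qquad i\in\{1,\dots,n\}.
\end{equation}
The vectors $\ba_i$ are known and standard Gaussian, and the $w_i$ are i.i.d.\ with a known density. We let $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$. A unit-norm estimator $\hat\bx$ achieves \emph{weak recovery} if
\begin{equation}\label{eq:weak}
\liminf_{n\to\infty}\E\{|\hat\bx^*\bx|^2\}>0 .
\end{equation}

Mondelli and Montanari \cite{MM19} bounded the weak recovery threshold from both sides. Their lower bound $\delta_\ell$ comes from the second moment method. Their upper bound is the threshold of the best spectral method,
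\begin{equation}\label{eq:du}
\du=\frac{1}{\Var\big(\E\{|G|^2\mid Y\}\big)},\qquad Y=|G|^2+W,
\end{equation}
where $G$ is standard Gaussian in $\F$ and $W$ is an independent copy of the noise. Their main theorem states that, for Gaussian noise of variance $\sigma^2\to0$, the two bounds meet at $1$ in the complex case and at $1/2$ in the real case.

The limit $\sigma\to0$ is essential to that argument. In the complex case $\delta_\ell\le1$ for every $\sigma>0$ (Remark \ref{rmk:second}), whereas $\du>1$ and $\du\to\infty$ as $\sigma\to\infty$. The two bounds thus leave open whether an inefficient estimator can succeed with fewer measurements than the spectral method. We prove that it cannot, at any noise level.

\begin{theorem*}
Let $\bx$ be uniform on the unit sphere, and let the noise have any log-concave density. Set $\beta=2$ if $\F=\C$ and $\beta=1$ if $\F=\R$. Then,
\begin{itemize}
\item For $\delta\le\du$, every estimator satisfies $\E\{|\hat\bx^*\bx|^2\}\to0$. Hence weak recovery is possible if and only if $\delta>\du$.
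\item For $\delta>\du$, every estimator satisfies $\limsup_n\E\{|\hat\bx^*\bx|^2\}\le(2/\beta)(\delta-\du)$. As $\delta\downarrow\du$, spectral methods attain the best possible squared correlation up to a factor $1+o(1)$.
\end{itemize}
\end{theorem*}

The noise need not be small, symmetric or smooth. Gaussian, Laplace, logistic, uniform and exponential noise of any scale are all covered. Some assumption on its shape is necessary, see Remark \ref{rmk:gap}.

The difficulty is that $\du$ is a local quantity: it is the point at which the uninformative solution $q=0$ of a scalar equation $q=\delta\,r(q)$ becomes unstable. To show that it is the true threshold, we exclude all the other solutions, by proving that
\[
r(q)\le\frac{q}{\du+\beta q/2}\qquad\text{for all }q\in[0,1).
\]
This inequality is tight to first order at $q=0$ for every noise law, so no constant can be lost in its proof. We write a non-central chi-square variable as a Poisson mixture of Gamma variables and reveal the Poisson index. As $q$ grows, the law of this index evolves as a pure birth process. We show that, on average along this process, the measurement explains a decreasing fraction of the variance of the intensity.

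Sections \ref{sec:complex} and \ref{sec:real} state the results in the complex and in the real case. Section \ref{sec:proof} reduces them to the scalar inequality, which is proved in Section \ref{sec:scalar}. Section \ref{sec:amp} draws a consequence for message passing. Two lemmas and the two remarks are proved in the appendices.

\subsection{Related Work}

Lu and Li \cite{LL20} computed the asymptotic correlation of spectral estimators. The best spectral threshold was found in \cite{MM19}, and the best spectral correlation above it by Luo, Alghamdi and Lu \cite{LAL19}. All our statements on what spectral methods achieve come from these papers; our contribution is the converse. Lower bounds for first order algorithms are proved in \cite{CMW20}. In the noiseless real model, randomly initialized message passing also reaches the threshold \cite{CSX26}. For Haar sensing matrices, the information-theoretic threshold at vanishing noise is determined in \cite{DMM20}.

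Barbier et al.\ \cite{BKM19} proved the replica formula for real generalized linear models with product priors, and Maillard et al.\ \cite{MLKZ20} extended it to the complex case. This formula expresses the optimal error through the global maximizer of a scalar potential. It can be evaluated numerically for a given channel, but it does not by itself say where the maximizer is. Indeed, \cite[Section 3]{MLKZ20} computes the local instability point and leaves the information-theoretic weak recovery threshold as an open direction. For real single-index models with Gaussian noise of variance $\sigma^2\to\infty$, Defilippis et al.\ \cite{DKLM26} show that this threshold is of order $\sigma^2$.

Our Lemma \ref{lem:reduction} is a one-sided counterpart of the replica formula for the spherical prior. We include a direct proof, whose ingredients are standard: a weak Gaussian side channel, as in \cite{BKM19}, and the cavity method \cite{Tal11}. The new material is in Lemmas \ref{lem:scalar}, \ref{lem:Delta} and \ref{lem:moment}. There we borrow two classical devices. One is the averaging of two representations of a score, from the proof of Stam's inequality \cite{Sta59,Bla65}. The other is the comparison of a log-concave function with a truncated exponential by counting sign changes, as in \cite{ENT18}.

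\section{Main Results: Complex Case}\label{sec:complex}

\subsection{Notation and System Model}

Let $\bx$ be uniform on the unit sphere of $\C^d$, let $\ba_i\sim_{i.i.d.}{\sf CN}(0,\bI_d)$, and let the $w_i$ be i.i.d.\ with a log-concave density $p$ that does not depend on $n$. These variables are independent, and $\by$ is given by \eqref{eq:model}. This is the model of \cite{MM19}, with a factor $\sqrt d$ moved from $\bx$ to $\ba_i$. The data are $\cD=(\bA,\by)$, where $\bA=(\ba_1,\dots,\ba_n)$. The optimal squared correlation is
\[
\sQ_n=\sup_{\hat\bx}\ \E\{|\hat\bx(\cD)^*\bx|^2\},
\]
where the supremum is over all measurable unit-norm estimators. With $G\sim{\sf CN}(0,1)$ and $Y$ as in \eqref{eq:du}, we write
\begin{equation}\label{eq:kappa}
\rho=\E\{|G|^2\mid Y\},\qquad \frac1\du=\E\{(\rho-1)^2\},\qquad \kappa=\E\{\rho(\rho-1)^2\}.
\end{equation}
The variable $\rho$ is positive and has all moments. It is not constant, because $\Cov(\rho,Y)=\Var(|G|^2)$. Hence $\du,\kappa\in(0,\infty)$. We write $t_+=\max(t,0)$.

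\subsection{Information-Theoretic Lower Bound}

\begin{theorem}[Lower Bound for Complex Phase Retrieval with Log-Concave Noise]\label{th:complex}
Let $n/d\to\delta\in(0,\infty)$. Then,
\begin{equation}\label{eq:mainC}
\limsup_{n\to\infty}\sQ_n\le(\delta-\du)_+ .
\end{equation}
Furthermore, for every $\kappa'\in(0,\kappa)$ there exists $\delta_1>\du$ such that, for $\delta\in(\du,\delta_1)$,
\begin{equation}\label{eq:slope}
\limsup_{n\to\infty}\sQ_n\le\frac{\delta-\du}{\kappa'\,\delta\,\du}.
\end{equation}
\end{theorem}

The bound \eqref{eq:mainC} includes the critical point $\delta=\du$. It also shows that the optimal correlation cannot jump at the threshold, with a constant that does not depend on the noise.

\begin{remark}[The Second Moment Bound]\label{rmk:second}
For Gaussian noise of any variance $\sigma^2>0$, the lower bound of \cite{MM19} satisfies $\delta_\ell\le1$. The reason is that the second moment is dominated by rare, very large intensities. Thus Theorem \ref{th:complex} cannot be obtained by evaluating $\delta_\ell$ more carefully. The proof is in Appendix \ref{app:remarks}.
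\end{remark}

\subsection{Optimality of the Spectral Method}

A spectral estimator is a principal eigenvector of $n^{-1}\sum_i\cT(y_i)\ba_i\ba_i^*$, where $\cT$ is a bounded function with positive supremum on the support of $Y$. Its squared correlation with $\bx$ converges in probability. Let $\sQ_{\rm sp}(\delta)$ be the supremum of the limit over $\cT$. By \cite[Theorem 1 and Remark 2]{LAL19}, in both the complex and the real case, for $\delta>\du$,
\begin{equation}\label{eq:LAL}
\sQ_{\rm sp}(\delta)=\frac{t}{1+t},\qquad\text{where $t>0$ solves}\quad\E\Big\{\frac{(\rho-1)^2}{1+t\rho}\Big\}=\frac1\delta .
\end{equation}

\begin{corollary}[Exact Threshold and Critical Slope]\label{cor:sharp}
Weak recovery is possible if and only if $\delta>\du$. As $\delta\downarrow\du$, each of $\sQ_{\rm sp}(\delta)$, $\liminf_n\sQ_n$ and $\limsup_n\sQ_n$ equals
\[
(1+o(1))\,\frac{\delta-\du}{\kappa\,\du^2}.
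\]
\end{corollary}

\begin{proof}
Since $1/(1+t\rho)\ge1-t\rho$, the solution in \eqref{eq:LAL} satisfies $1/\delta\ge1/\du-\kappa t$. Therefore
\[
\liminf_{n\to\infty}\sQ_n\ge\sQ_{\rm sp}(\delta)\ge\frac{\delta-\du}{\delta-\du+\kappa\delta\du}\qquad\text{for }\delta>\du .
\]
Both claims now follow from Theorem \ref{th:complex}.
\end{proof}

\section{Main Results: Real Case}\label{sec:real}

Now let $\bx$ be uniform on the unit sphere of $\R^d$ and $\ba_i\sim_{i.i.d.}{\sf N}(0,\bI_d)$. The noise is again log-concave, and $\du,\kappa$ are given by \eqref{eq:kappa} with $G\sim{\sf N}(0,1)$.

\begin{theorem}[Lower Bound for Real Phase Retrieval with Log-Concave Noise]\label{th:real}
Let $n/d\to\delta\in(0,\infty)$. Then,
\begin{equation}\label{eq:mainR}
\limsup_{n\to\infty}\sQ_n\le2(\delta-\du)_+ .
\end{equation}
The bound \eqref{eq:slope}, and hence Corollary \ref{cor:sharp}, hold as in the complex case.
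\end{theorem}

\begin{remark}[A Gap without Log-Concavity]\label{rmk:gap}
For every $L>0$ there is a bounded, compactly supported noise density for which $\du>L$, and yet weak recovery is possible at $\delta=5$. The noise is concentrated near a lattice, in the spirit of the periodic models of \cite{SZB21}. The proof is in Appendix \ref{app:remarks}.
\end{remark}

\section{Proof of Theorems \ref{th:complex} and \ref{th:real}: Information-Theoretic Lower Bound}\label{sec:proof}

We treat the two fields together and set $\theta=\beta/2$. We identify $\F^d$ with $\R^N$, $N=\beta d$, with the real scalar product $\<\bx,\bx'\>=\Re(\bx^*\bx')$. Covariance matrices and gradients refer to this real structure.

\subsection{The Scalar Channel}

Let $U,V$ be standard Gaussian in $\F$ and let $W\sim p$, all independent. For $q\in[0,1)$, define
\begin{equation}\label{eq:r}
G=\sqrt q\,V+\sqrt{1-q}\,U,\qquad Y=|G|^2+W,\qquad r(q)=\E\big\{|\E\{U\mid V,Y\}|^2\big\}.
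\end{equation}
The theorems follow from two lemmas, both of which assume that $p$ is log-concave.

\begin{lemma}[Reduction to the Scalar Channel]\label{lem:reduction}
Let $\bar r:[0,1]\to[0,\infty)$ be continuous, concave and non-decreasing, with $r\le\bar r$ on $[0,1)$. Then,
\[
\limsup_{n\to\infty}\sQ_n\le\max\{q\in[0,1]:q\le\delta\,\bar r(q)\}.
\]
\end{lemma}

\begin{lemma}[Scalar Inequality]\label{lem:scalar}
We have
\begin{align}
r(q)&\le\frac{q}{\du+\theta q}&&\text{for all }q\in[0,1),\label{eq:global}\\
r(q)&\le\frac q\du-\kappa q^2+o(q^2)&&\text{as }q\to0.\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorems \ref{th:complex} and \ref{th:real}]
Lemma \ref{lem:reduction} with $\bar r(q)=q/(\du+\theta q)$ gives the bound $(\delta-\du)_+/\theta$. This is \eqref{eq:mainC} and \eqref{eq:mainR}.

Fix $\kappa'\in(0,\kappa)$. By \eqref{eq:local}, $r$ lies below the parabola $q/\du-\kappa'q^2$ on some interval $[0,q_0]$, $0<q_0<1$. Choose $q_1\in(0,q_0)$ with $1/\du-2\kappa'q_1\ge1/(\du+\theta q_0)$. Let $\bar r$ equal the parabola on $[0,q_1]$ and its tangent at $q_1$ on $[q_1,1]$. This function is concave and increasing. It dominates $r$ on $[0,q_0]$, since it dominates the parabola. It dominates $r$ on $[q_0,1)$ by \eqref{eq:global}, since $\bar r(q)\ge q/(\du+\theta q_0)$. For $\delta>\du$ close to $\du$, the number $(1/\du-1/\delta)/\kappa'$ is smaller than $q_1$. As $\bar r(q)/q$ is non-increasing, this number is then the largest solution of $q\le\delta\bar r(q)$. This proves \eqref{eq:slope}.
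\end{proof}

\subsection{Proof of Lemma \ref{lem:reduction}}

We call the noise \emph{regular} if $p=e^{-\varphi}$ with $\varphi\in C^2(\R)$ and $0\le\varphi''\le K$ for some $K<\infty$. If $W$ is log-concave and $W'\sim{\sf N}(0,1)$ is independent, then $W_\eps=W+\eps W'$ is regular. Indeed, convolution preserves log-concavity, and the potential of $W_\eps$ has second derivative $\eps^{-2}-\eps^{-4}\Var(W\mid W_\eps)\le\eps^{-2}$.

We need to know the effect of one additional measurement. Suppose the noise is regular, and let $\nu$ be a probability measure on the unit sphere of $\F^d$. Draw independently $\bx\sim\nu$, a standard Gaussian $\ba$, and $w\sim p$. Set $g=\ba^*\bx$, $y=|g|^2+w$, $\tilde\bx=\E\{\bx\mid\ba,y\}$, and
\begin{equation}\label{eq:C}
\cC(\nu)=\E\big\<\xi,\ \ba^*\tilde\bx-\<\bx,\tilde\bx\>g\big\>,\qquad \xi=2\varphi'(w)\,g .
\end{equation}
The next lemma is proved in Appendix \ref{app:cavity}.

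\begin{lemma}[Adding One Measurement]\label{lem:cavity}
For regular noise, $|\cC(\nu)|$ is bounded by a constant that depends only on $p$. Let $\nu_k$ be measures on unit spheres of arbitrary dimensions, with means $\bar\bx_k$, such that $\|\Cov(\nu_k)\|_{\rm op}\to0$ and $\|\bar\bx_k\|^2\to q$. Then $\cC(\nu_k)\to\beta r(q)$ if $q<1$, and $\cC(\nu_k)\to0$ if $q=1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
The first step adds weak side information, which makes the posterior covariance small. The second step smooths the noise. The third step derives a fixed point inequality.

\paragraph{First step.}
Fix $T>0$ and, for $t\in[0,T]$, let $\bS_t=\sqrt{tN}\,\bx+\bzeta$ with an independent $\bzeta\sim{\sf N}(0,\bI_N)$. For any data $\cD'$, let $\bar\bx_t$ and $\bSigma_t$ be the mean and the covariance of $\bx$ given $(\cD',\bS_t)$, and let $q_t(\cD')=\E\|\bar\bx_t\|^2$. The derivative formulas for Gaussian channels \cite{GSV05,PP09}, applied conditionally on $\cD'$, state that
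\begin{equation}\label{eq:immse}
\frac{\de}{\de t}I(\bx;\bS_t\mid\cD')=\frac N2\big(1-q_t(\cD')\big),\qquad
\frac{\de}{\de t}q_t(\cD')=N\,\E\|\bSigma_t\|_F^2 .
\end{equation}
From now on $t$ is uniform on $[0,T]$, independent of everything else, and known to the observer. Let $q(\cD')$ be the average of $q_t(\cD')$ over $t$. Since $q_t\in[0,1]$, the second formula gives
\begin{equation}\label{eq:cov}
\E\|\bSigma_t\|_{\rm op}^2\le\frac1{NT}.
\end{equation}
Any unit vector $\hat\bx(\cD)$ satisfies $\E\{|\hat\bx^*\bx|^2\mid\cD,t,\bS_t\}\le\|\bar\bx_t\|^2+2\|\bSigma_t\|_{\rm op}$. Hence
\begin{equation}\label{eq:step1}
\sQ_n\le q(\cD)+2/\sqrt{NT}.
\end{equation}

\paragraph{Second step.}
Let $\cD_\eps=(\bA,\by_\eps)$ be obtained by adding independent ${\sf N}(0,\eps^2)$ noise to each $y_i$. Denote differential entropy by $h$; all entropies below are finite. By the chain rule,
\begin{align*}
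I(\bx;\bS_T\mid\cD_\eps)-I(\bx;\bS_T\mid\cD)&\le I(\bx;\cD\mid\cD_\eps)=I(\bx;\by\mid\bA)-I(\bx;\by_\eps\mid\bA)\\
&=h(\by\mid\bA)-h(\by_\eps\mid\bA)+n\gamma_\eps\le n\gamma_\eps,
\end{align*}
where $\gamma_\eps=h(W_\eps)-h(W)\ge0$. We have $\gamma_\eps\to0$ as $\eps\to0$, since entropy is upper semicontinuous under weak convergence with convergent second moments. Integrating the first formula in \eqref{eq:immse}, we obtain
\begin{equation}\label{eq:step2}
q(\cD)\le q(\cD_\eps)+\frac{2n\gamma_\eps}{NT}.
\end{equation}
Let $r_\eps$ be the function \eqref{eq:r} for the noise $W_\eps$. By Jensen's inequality, $r_\eps\le r\le\bar r$.

\paragraph{Third step.}
In this step $y_i$, $w_i$ and $\varphi$ refer to the smoothed model. Given $(\cD_\eps,t,\bS_t)$, the signal has a density on the sphere proportional to $e^H$, where
\[
H(\bx)=\sqrt{tN}\<\bS_t,\bx\>-\sum_{i=1}^n\varphi(y_i-|\ba_i^*\bx|^2).
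\]
The tangent vector field $\bh(\bx)=\bar\bx_t-\<\bx,\bar\bx_t\>\bx$ has divergence $-(N-1)\<\bx,\bar\bx_t\>$. We integrate by parts on the sphere and then average over the data. This gives
\[
(N-1)\,q(\cD_\eps)=\E\<\nabla H(\bx),\bh(\bx)\>
=\E\big\{\sqrt{tN}\<\bzeta,\bh\>\big\}+\sum_{i=1}^n\E\big\<2\varphi'(w_i)\,\ba_i^*\bx,\ \ba_i^*\bh\big\> .
\]
The first term is at most $N\sqrt T$, because $\|\bh\|\le1$. By symmetry the sum equals $n\,\E\,\cC(\nu)$, where $\nu$ is the posterior given $t$, $\bS_t$ and the first $n-1$ measurements.

Let $\bar\bx_\nu$ be the mean of $\nu$. By Lemma \ref{lem:cavity} and a subsequence argument, for every $\gamma>0$ there is $\gamma'>0$, independent of $d$, such that $\|\Cov(\nu)\|_{\rm op}\le\gamma'$ implies $\cC(\nu)\le\beta\bar r(\|\bar\bx_\nu\|^2)+\gamma$. Since $\cC$ is bounded and \eqref{eq:cov} applies to $\nu$,
\[
\E\,\cC(\nu)\le\beta\,\E\,\bar r(\|\bar\bx_\nu\|^2)+o(1)\le\beta\,\bar r(q(\cD_\eps))+o(1).
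\]
The last inequality uses that $\bar r$ is concave and non-decreasing, and that $\E\|\bar\bx_\nu\|^2\le q(\cD_\eps)$. As $n\beta/N\to\delta$, we conclude that
\[
\limsup_{n\to\infty}q(\cD_\eps)\le\bar q(T):=\max\{q\in[0,1]:q\le\delta\bar r(q)+\sqrt T\}.
\]
Combining this with \eqref{eq:step1} and \eqref{eq:step2} and letting $\eps\to0$, we get $\limsup_n\sQ_n\le\bar q(T)$. Finally, $\bar q(T)\downarrow\bar q(0)$ as $T\downarrow0$, by continuity of $\bar r$.
\end{proof}

\section{Proof of Lemma \ref{lem:scalar}: Scalar Inequality}\label{sec:scalar}

For $b\ge1/2$, let $\Gamma_b$ be a Gamma variable with shape $b$ and scale $1$, independent of $W$. For $v\in(0,1]$, let $p_b=p_b(\,\cdot\,;v)$ be the density of $v\Gamma_b/\theta+W$. All these densities are bounded by $\|p\|_\infty$ and positive on the same interval, over which the integrals below are taken. Define
\begin{equation}\label{eq:defs}
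\rho_b=\frac{p_{b+1}}{p_b},\qquad
\chi_b=\int p_b(\rho_b-1)^2,\qquad
\Delta_b=\int p_{b+1}\Big[(\rho_b-1)^2-(b+1)(\rho_b-\rho_{b+1})^2\Big].
\end{equation}
Note that $b\rho_b(y)=\E\{\Gamma_b\mid v\Gamma_b/\theta+W=y\}$. Thus $b\chi_b\in[0,1]$ is the fraction of the variance of $\Gamma_b$ explained by the measurement. For $v=1$ and $b=\theta$, we recover $\rho_\theta(Y)=\rho$ and $\chi_\theta=1/\du$. Jensen's inequality gives
\begin{equation}\label{eq:dom}
p_{b+1}(\rho_b^2+\rho_{b+1}^2)\le C\,p_{b+3}
\end{equation}
for an absolute constant $C$. In particular $|\Delta_b|=O(b)$, uniformly in $v$.

Log-concavity enters through the following lemma, which we prove in Section \ref{sec:Delta}.

\begin{lemma}[One-Step Inequality]\label{lem:Delta}
If the noise is regular, then $\Delta_b\ge0$ for all $v\in(0,1]$ and all $b\in\{1/2\}\cup[1,\infty)$.
\end{lemma}

\subsection{Monotonicity along the Birth Process}

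\begin{proof}[Proof of Lemma \ref{lem:scalar}]
By symmetry $r(0)=0$. Let $q\in(0,1)$, and set $v=1-q$, $\omega=\sqrt qV$ and $\mu=\theta|\omega|^2/v$.

\paragraph{First step.}
We bound $r$ by revealing a Poisson index. Given $V$, the variable $\beta|G|^2/v$ is non-central chi-square with $\beta$ degrees of freedom and non-centrality $2\mu$. Hence $Y$ has conditional density
\[
P_\mu=\sum_{j\ge0}e^{-\mu}\frac{\mu^j}{j!}\,p_{\theta+j}.
\]
Let $S=\partial_\mu\log P_\mu(Y)$. Differentiating the Gaussian density of $G$ with respect to its mean $\omega$ gives $\E\{G-\omega\mid V,Y\}=\omega S$. Therefore
\begin{equation}\label{eq:score}
\theta\,r(q)=\E\{\mu S^2\}.
\end{equation}
The right-hand side depends only on the law of $(V,Y)$. We realize this law by drawing $J\sim{\rm Poisson}(\mu)$ given $V$, and then $Y\sim p_{\theta+J}$. Set
\[
S_1=J/\mu-1,\qquad S_2=\rho_{\theta+J}(Y)-1 .
\]
Since
\[
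\partial_\mu P_\mu=\sum_je^{-\mu}\frac{\mu^j}{j!}\Big(\frac j\mu-1\Big)p_{\theta+j}=\sum_je^{-\mu}\frac{\mu^j}{j!}(p_{\theta+j+1}-p_{\theta+j}),
\]
we have $S=\E\{S_1\mid V,Y\}=\E\{S_2\mid V,Y\}$. Moreover $\E\{\mu S_1^2\}=1$, and $\E\{\mu S_1S_2\}=0$ because $\E\{S_2\mid V,J\}=0$.

The variable $\mu$ is distributed as $q\Gamma_\theta/v$. Consequently,
\begin{equation}\label{eq:NB}
\pi_j:={\mathbb P}(J=j)=\frac{\theta(\theta+1)\cdots(\theta+j-1)}{j!}\,q^jv^\theta,\qquad \E\{\mu\mid J\}=q(\theta+J).
\end{equation}
As $Y$ is independent of $V$ given $J$, it follows that
\[
\E\{\mu S_2^2\}=q\Lambda(q),\qquad \Lambda(q):=\sum_{j\ge0}\pi_j\,(\theta+j)\,\chi_{\theta+j}.
\]
For $c\in[0,1]$, Jensen's inequality applied to $cS_1+(1-c)S_2$ yields $\theta r(q)\le c^2+(1-c)^2q\Lambda(q)$. Optimizing over $c$,
\begin{equation}\label{eq:stam}
\theta\,r(q)\le\frac{q\Lambda(q)}{1+q\Lambda(q)}.
\end{equation}

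\paragraph{Second step.}
We differentiate $\Lambda$, recalling that $\chi_b$ depends on $q$ through $v$. The Gamma density gives $v\partial_vp_b=b(p_{b+1}-p_b)$. Since $1+\chi_b=\int p_{b+1}^2/p_b$,
\[
v\partial_v\chi_b=\int p_{b+1}\,\rho_b\big[2(b+1)(\rho_{b+1}-1)-b(\rho_b-1)\big].
\]
Also, $\chi_b=\int p_{b+1}(\rho_b-1)$ and $\chi_{b+1}=\int p_{b+1}(\rho_{b+1}^2-1)$. Combining the three integrands, we find
\begin{equation}\label{eq:onestep}
(b+1)\chi_{b+1}-b\chi_b-v\partial_v\chi_b=-\Delta_b .
\end{equation}
The weights in \eqref{eq:NB} satisfy $v\partial_q\pi_j=(\theta+j-1)\pi_{j-1}-(\theta+j)\pi_j$, with $\pi_{-1}=0$. This is the forward equation of a pure birth process. Summation by parts and \eqref{eq:onestep} give
\begin{equation}\label{eq:Lambda}
(1-q)\Lambda'(q)=-\sum_{j\ge0}\pi_j\,(\theta+j)\,\Delta_{\theta+j},\qquad\Lambda(0)=\frac\theta\du .
\end{equation}
The exchanges of derivatives with sums and integrals are justified, in integrated form, by Fubini's theorem, \eqref{eq:dom}, and the geometric decay of $\pi_j$. In particular, $\Lambda$ is locally absolutely continuous on $[0,1)$.

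For regular noise, Lemma \ref{lem:Delta} and \eqref{eq:Lambda} give $\Lambda(q)\le\theta/\du$, and \eqref{eq:global} follows from \eqref{eq:stam}. For general log-concave noise, apply this to $W_\eps$. Adding noise can only increase $\du$, so $r_\eps(q)\le q/(\du+\theta q)$. Furthermore, $r(q)$ is the supremum of $\E\{2\<U,f(V,Y)\>-|f(V,Y)|^2\}$ over bounded continuous $f$. Hence $r(q)\le\liminf_{\eps\to0}r_\eps(q)$, which proves \eqref{eq:global}.

\paragraph{Third step.}
We prove \eqref{eq:local}. The derivation of \eqref{eq:score}--\eqref{eq:Lambda} did not use regularity. Let $B=\int p_{\theta+1}(\rho_\theta-\rho_{\theta+1})^2$, evaluated at $v=1$. As $v\uparrow1$, each $p_b(y;v)$ converges to $p_b(y;1)$ and is at most $v^{-b}p_b(y;1)$. By \eqref{eq:dom} and dominated convergence, $\Delta_\theta\to\kappa-(\theta+1)B$. The terms with $j\ge1$ in \eqref{eq:Lambda} contribute $O(q)$. Thus
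\begin{equation}\label{eq:Lexp}
q\Lambda(q)=\frac{\theta q}{\du}-\theta\kappa q^2+\theta(\theta+1)Bq^2+o(q^2).
\end{equation}
On the other hand, \eqref{eq:score} gives $\theta r(q)=q\Lambda(q)-\E\{\mu\Var(S_2\mid V,Y)\}$. The conditional variance is at least $(\rho_\theta-\rho_{\theta+1})^2$ times the product of the posterior probabilities of $J=0$ and $J=1$. Hence
\[
\E\{\mu\Var(S_2\mid V,Y)\}\ge\E\Big\{\mu^2e^{-2\mu}\int\frac{p_\theta\,p_{\theta+1}}{P_\mu}(\rho_\theta-\rho_{\theta+1})^2\Big\}.
\]
As $q\to0$ with $V$ fixed, $\mu/q\to\theta|V|^2$ and $P_\mu\to p_\theta(\,\cdot\,;1)$ pointwise. Since $\E\{(\theta|V|^2)^2\}=\theta(\theta+1)$, Fatou's lemma bounds the right-hand side from below by $\theta(\theta+1)Bq^2-o(q^2)$. Together with \eqref{eq:Lexp}, this is \eqref{eq:local}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:Delta}}\label{sec:Delta}

Let $\Phi\in C^2([0,\infty))$ satisfy $0\le\Phi''\le K$ and $\Phi(z)\to\infty$ as $z\to\infty$. Let $Z$ have density $f(z)\propto z^{b-1}e^{-\Phi(z)}$ on $(0,\infty)$, and define
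\begin{equation}\label{eq:alphaeta}
m=\E Z,\qquad \bar m=\frac{\E Z^2}{\E Z},\qquad\alpha=\Cov(Z,\Phi'(Z)),\qquad\eta=b+1-\frac{b\bar m}m=1-\frac{b\Var(Z)}{m^2}.
\end{equation}
Integration by parts gives $\E\{Z\Phi'\}=b$ and $\E\{Z^2\Phi'\}=(b+1)m$. Hence $\eta$ is the covariance of $Z$ and $\Phi'(Z)$ under the size-biased density $zf(z)/m$. In other words, replacing $b$ by $b+1$ turns $(m,\alpha)$ into $(\bar m,\eta)$. In particular, $\alpha\ge0$ and $0\le\eta<1$. The next lemma is proved in Appendix \ref{app:moment}.

\begin{lemma}[Moment Inequality]\label{lem:moment}
If $b\ge1$, then $\eta^2\le\alpha\le1$. If $b=1/2$, then
\[
\alpha\ge\max\Big(\frac{3\eta^2}5,\ \frac{\eta^2}{2-\eta}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:Delta}]
Rescaling $y$ preserves $\Delta_b$ and regularity, so we may assume that $p_b$ is the density of $\Gamma_b+W$. Given $\Gamma_b+W=y$, the law of $\Gamma_b$ has the above form, with $\Phi(z)=z+\varphi(y-z)$. Thus $m,\bar m,\alpha,\eta$ are functions of $y$, and differentiating the posterior gives $m'=\alpha$ and $\bar m'=\eta$. In this proof we write $\rho=\rho_b=m/b$. Since $\rho_{b+1}=\bar m/(b+1)$, we have $\rho_b-\rho_{b+1}=\rho\eta/(b+1)$, and so
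\[
(b+1)\Delta_b=\int p_{b+1}\big[(b+1)(1-\rho)^2-\rho^2\eta^2\big].
\]
We add a total derivative that makes the integrand non-negative. As $p_{b+1}$ is the convolution of $p_b$ with the exponential density, $p_{b+1}'=p_b-p_{b+1}=p_{b+1}(1-\rho)/\rho$. It therefore suffices to find a locally Lipschitz function $\Psi(y)$, with $p_{b+1}\Psi$ integrable, such that almost everywhere
\begin{equation}\label{eq:R}
R:=(b+1)(1-\rho)^2-\rho^2\eta^2+b\,\frac{1-\rho}\rho\,\Psi+b\Psi'\ \ge\ 0 .
\end{equation}
Indeed, the last two terms of $R$ equal $b(p_{b+1}\Psi)'/p_{b+1}$, and integrability makes the boundary terms vanish along suitable sequences $y\to\pm\infty$. Both choices of $\Psi$ below meet the integrability condition by \eqref{eq:dom}.

\paragraph{The case $b\ge1$.}
Take $\Psi=\rho(\rho-1)$. Since $b\rho'=\alpha$,
\[
R=(1-\rho)^2-\rho^2\eta^2+(2\rho-1)\alpha=(1-\rho)^2(1-\alpha)+\rho^2(\alpha-\eta^2),
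\]
which is non-negative by Lemma \ref{lem:moment}. This case is all that the complex model needs.

\paragraph{The case $b=1/2$.}
Let $u=2\bar m=\rho(3-2\eta)$, so that $\rho'=2\alpha$ and $u'=2\eta$. Take
\[
\Psi=(\rho-1)u+\tfrac12\,\rho\,(1-\rho)_+\,(u-\rho),
\]
and write $s=1-\rho$. Almost everywhere on $\{s\le0\}$, only the first term of $\Psi$ contributes, and
\begin{equation}\label{eq:RA}
R/\rho=(3-2\eta)\alpha-\eta^2-s\eta(1-\eta).
\end{equation}
This is non-negative, since $(3-2\eta)\alpha\ge(2-\eta)\alpha\ge\eta^2$.

For $0<s<1$, the second term of $\Psi$ adds $\frac12s^2(1-\eta)+(2s-1)(1-\eta)\alpha+\frac12s(\eta-\alpha)$ to the right-hand side of \eqref{eq:RA}. Hence
\[
R/\rho=\alpha\big[2-\eta+s(\tfrac32-2\eta)\big]-\eta^2+s\eta(\eta-\tfrac12)+\tfrac12s^2(1-\eta).
\]
The coefficient of $\alpha$ is positive. If $\eta\ge1/3$, we use $\alpha\ge\eta^2/(2-\eta)$ and obtain
\[
R/\rho\ge\frac{s\eta(3\eta-1)(1-\eta)}{2-\eta}+\tfrac12s^2(1-\eta)\ge0 .
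\]
If $\eta\le1/3$, we use $\alpha\ge3\eta^2/5$ and obtain
\[
R/\rho\ge(1-3\eta)\Big[\frac{\eta^2}5-\frac{s\eta(5-4\eta)}{10}\Big]+\frac{s^2(1-\eta)}2
\ge(1-3\eta)\Big[\frac{\eta^2}5-\frac{s\eta}2+\frac{s^2}2\Big]\ge0,
\]
because the last quadratic form is positive definite. This proves \eqref{eq:R}.
\end{proof}

\section{Comparison with Message Passing Algorithms}\label{sec:amp}

In the real case and for smooth channels, the state evolution of Bayes-optimal approximate message passing \cite[Section 6]{MM19} reads, in our notation,
\begin{equation}\label{eq:SE}
\mu_{t+1}=\delta\,\frac{r(q_t)}{1-q_t},\qquad q_t=\frac{\mu_t}{1+\mu_t},
\end{equation}
where $q_t$ is the squared correlation of the $t$-th iterate with the signal. It is shown there that $q_t\to0$ when $\delta<\du$ and $q_0$ is small enough. Lemma \ref{lem:scalar} makes this statement global.

\begin{corollary}[Global Attraction of the Uninformative Fixed Point]
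For log-concave noise and $\delta\le\du$, the recursion \eqref{eq:SE} satisfies $q_t\to0$ for every $q_0\in[0,1)$.
\end{corollary}

\begin{proof}
By \eqref{eq:global}, $\mu_{t+1}\le\mu_t\,\du/(\du+q_t/2)$. So $\mu_t$ is non-increasing and cannot have a positive limit.
\end{proof}

Our results concern the onset of recovery. They do not exclude a gap between efficient and optimal estimators at larger values of $\delta$.

\appendix

\section{Proof of Lemma \ref{lem:cavity}}\label{app:cavity}

We drop the index $k$. The variable $g$ is standard Gaussian, and $\tilde g:=\ba^*\tilde\bx=\E\{g\mid\ba,y\}$. Since $\varphi'$ is Lipschitz, all moments of $\xi$, $g$ and $\tilde g$ are bounded uniformly in $\nu$. This proves that $\cC$ is bounded, and it provides the uniform integrability used below.

Let $\bx^0=\bx,\bx^1,\bx^2$ be independent samples from $\nu$. For $j\ne l$, the second moments of $\bar\bx^*(\bx^j-\bar\bx)$ and $(\bx^l-\bar\bx)^*(\bx^j-\bar\bx)$ are $O(\|\Cov(\nu)\|_{\rm op})$. As $\|\bx^j\|=1$, the Gram matrix of $(\bar\bx,\bx^0-\bar\bx,\bx^1-\bar\bx,\bx^2-\bar\bx)$ converges in probability to ${\rm diag}(q,v,v,v)$, with $v=1-q$. Put $\omega=\ba^*\bar\bx$ and $g^j=\ba^*\bx^j$. Then $(\omega,g^0-\omega,g^1-\omega,g^2-\omega)$ converges in law to independent centered Gaussians in $\F$ with variances $q,v,v,v$.

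Let $\psi(z,y)$ be either $p(y-|z|^2)$ or $z\,p(y-|z|^2)$, and let $\bar\psi(\omega,y)=\E_U\psi(\omega+\sqrt vU,y)$. These functions are continuous and grow at most linearly in their first argument. Hence
\[
\E\Big|\int\psi(\ba^*\bx',y)\,\nu(\de\bx')-\bar\psi(\omega,y)\Big|^2
=\E\big\<\psi(g^1,y)-\bar\psi(\omega,y),\ \psi(g^2,y)-\bar\psi(\omega,y)\big\>\to0,
\]
since in the limit the two factors are independent and centered given $(\omega,y)$. By Bayes' formula, $\tilde g$ is the ratio of the two integrals just considered, and the limit of the denominator is strictly positive. Thus $(g,w,\tilde g)$ converges in law to $(G,W,\tilde G)$, where $\tilde G=\E\{G\mid V,Y\}$ in the model \eqref{eq:r}. Similarly,
\[
|\<\bx,\tilde\bx\>-q|\le\frac{\|p\|_\infty\int|\<\bx,\bx'\>-q|\,\nu(\de\bx')}{\int p(y-|\ba^*\bx'|^2)\,\nu(\de\bx')}\to0
\]
in probability. Therefore $\cC(\nu)\to\E\<\Xi,\tilde G-qG\>$, where $\Xi=2\varphi'(W)G$.

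Since $\E\varphi'(W)=0$, we have $\E\{\Xi\mid G,V\}=0$. The limit thus equals $\E\<\Xi,\tilde G-\sqrt qV\>$, which vanishes if $q=1$. For $q<1$, note that $\Xi$ is the gradient of $z\mapsto\log p(Y-|z|^2)$ at $z=G$. Gaussian integration by parts gives $\tilde G-\sqrt qV=(v/\beta)\,\E\{\Xi\mid V,Y\}$. So the limit is $(\beta/v)\,\E|\tilde G-\sqrt qV|^2=\beta r(q)$. \qed

\section{Proof of Lemma \ref{lem:moment}}\label{app:moment}

\subsection{The Case $b\ge1$}

Integration by parts gives
\begin{equation}\label{eq:alphaalt}
\alpha=b-m\,\ell(f),\qquad \ell(f)=\begin{cases}f(0+),&b=1,\\ (b-1)\E\{1/Z\},&b>1.\end{cases}
\end{equation}
Since $m\,\E\{1/Z\}\ge1$, we get $\alpha\le1$. To prove $\alpha\ge\eta^2$, we may assume that $\eta>0$.

\paragraph{First step.}
We reduce to the truncated densities
\[
f_0(z)\propto z^{b-1}e^{-kz}\,{\bf 1}_{\{0<z\le c\}},\qquad k\in\R,\ c>0,
\]
for which $\eta$ is defined by \eqref{eq:alphaeta} and $\alpha$ by \eqref{eq:alphaalt}. For $c=1$, the value of $\eta$ is continuous in $k$, and tends to $1$ as $k\to-\infty$ and to $0$ as $k\to+\infty$. Since $\eta$ is scale invariant, we can choose $k$ and $c$ so that $f_0$ has the same first two moments as $f$. Then $f-f_0$ is orthogonal to all polynomials of degree at most two.

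On $(0,c)$ the function $\log(f/f_0)$ is concave, so the set where $f>f_0$ is an interval $(z_1,z_2)$ or is empty. On $(c,\infty)$ we have $f>f_0$. If the set were empty, $(f-f_0)(z-c)$ would be non-negative and not identically zero, contradicting orthogonality. If $z_1=0$, the same would hold for $(f-f_0)(z-z_2)(z-c)$. Hence $z_1>0$. For $b=1$ this gives $f(0+)\le f_0(0+)$. For $b>1$,
\[
0\le\int(f-f_0)\,\frac{(z-z_1)(z-z_2)(z-c)}z\,\de z=-z_1z_2c\int\frac{f-f_0}z\,\de z .
\]
In both cases $\ell(f)\le\ell(f_0)$. So it suffices to prove $\alpha\ge\eta^2$ for $f_0$.

\paragraph{Second step.}
Fix $k$, let $c$ vary, and write $e=f_0(c)$. Integration by parts gives $\ell(f_0)=k+e$, $b=km+ce$ and $b+1=k\bar m+c^2e/m$. Consequently,
\begin{equation}\label{eq:trunc}
\alpha=e(c-m)=\partial_cm,\qquad\eta=\frac{ce}m(c-\bar m)=\partial_c\bar m,
\end{equation}
and $0<\eta<1$. Set $x=m/c\in(0,1)$ and $\lambda=x/(1-x)$. From $\partial_c\log e=(b-1)/c-k-e$ and the definition of $\eta$, we get
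\begin{equation}\label{eq:logder}
m\,\partial_c\log\alpha=(b-1)x-b+\alpha+(1-\alpha)\lambda,\qquad
m\,\partial_c\log\eta=(b+1-\eta)\frac\alpha\eta-b .
\end{equation}
As $c\to0$, we have $\alpha\to b/(b+1)$ and $\eta\to(b+1)/(b+2)$. Since $b(b+2)^2-(b+1)^3=b^2+b-1>0$, the inequality $\alpha>\eta^2$ holds for small $c$. It remains to show that $\partial_c\log(\alpha/\eta^2)>0$ at any point where $\alpha=\eta^2$, because then there cannot be a first such point.

At such a point, \eqref{eq:trunc} gives $\eta(1-x\bar m/m)=x(1-x)$. As $\bar m/m=1+(1-\eta)/b$, this is equivalent to
\begin{equation}\label{eq:touch}
\eta=x+\lambda\,\eta(1-\eta)/b .
\end{equation}
It follows that $\lambda>\eta$. Otherwise $x\le\eta/(1+\eta)$, and the right-hand side of \eqref{eq:touch} would be at most $\eta/(1+\eta)+\eta^2(1-\eta)<\eta$. We substitute $\alpha=\eta^2$ into \eqref{eq:logder} and eliminate $x$ by \eqref{eq:touch}. The result is
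\[
m\,\partial_c\log\frac\alpha{\eta^2}=(1-\eta)\Big[b-3\eta+\lambda\,\frac{b+\eta}b\Big]>\frac{(1-\eta)(b-\eta)^2}b\ge0 .
\]

\subsection{The Case $b=1/2$}

By adding $\eps z^2$ to $\Phi$ and letting $\eps\to0$, we may assume that $\Phi''$ is bounded away from zero. Replace $\Phi(z)$ by $\Phi(z)+kz$, with $k\ge0$, and regard all quantities as functions of $k$. Let $F_1(\eta)=3\eta^2/5$, $F_2(\eta)=\eta^2/(2-\eta)$ and $F=\max(F_1,F_2)$. Then $F=F_1$ for $\eta\le1/3$, and $F=F_2$ for $\eta\ge1/3$.

As $k\to\infty$, the variable $kZ$ converges to $\Gamma_b$ with all its moments. By the two-sided bound on $\Phi''$, the covariances $\alpha$ and $\eta$ are both of exact order $k^{-2}$. Hence $\alpha>F(\eta)$ for large $k$. If the claim fails at $k=0$, there is a largest $k$ with $\alpha=F(\eta)$. We obtain a contradiction by showing that $\partial_k(\alpha-F_i(\eta))<0$ at that point, where $F_i$ is a branch attaining the maximum.

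For general $b$ we have $\alpha=b-m\,\E\{\Phi'+k\}$, $\partial_km=-m^2(1-\eta)/b$, and $\partial_k\E\{\Phi'+k\}=1-\alpha$. Thus
\begin{equation}\label{eq:dk}
\partial_k\alpha=-m\Big[\eta-\alpha+\frac{\alpha(1-\eta)}b\Big].
\end{equation}
For $b=1/2$ this reads $\partial_k\alpha=-m[\eta+\alpha(1-2\eta)]$. Let $\tilde\eta$ be the parameter $\eta$ of the size-biased density, and put $s=\sqrt\eta\in(0,1)$. The case $b=3/2$ of the lemma gives $\tilde\eta\le s$. Hence \eqref{eq:dk} with $b=3/2$ yields
\[
-\partial_k\eta=\bar m\big[\tilde\eta-\eta+\tfrac23\eta(1-\tilde\eta)\big]\le m(3-2\eta)\,s(1-s)\big(1+\tfrac23s\big).
\]
Since $F_i'>0$, it suffices to prove that
\[
E_i:=\eta+(1-2\eta)F_i(\eta)-F_i'(\eta)\,(3-2\eta)\,s(1-s)\big(1+\tfrac23s\big)>0
\]
on the range where $F=F_i$.

\paragraph{The range $\eta\le1/3$.}
We have $(3-2s^2)(1+\frac23s)\le3+2s-2s^2\le\frac72$, and so
\[
E_1/\eta\ge1+\tfrac35\eta(1-2\eta)-\tfrac{21}5s(1-s).
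\]
For $\eta\le1/9$, the right-hand side is at least $1-\frac{21}5\cdot\frac29>0$. For $1/9\le\eta\le1/3$, it is at least $1+\frac7{135}-\frac{21}{20}>0$.

\paragraph{The range $\eta\ge1/3$.}
Using $F_2'(\eta)=\eta(4-\eta)/(2-\eta)^2$, we find $E_2=\eta(1-s)P(s)/(3(2-\eta)^2)$, where
\begin{align*}
P(s)&=6(2-s^2)(1+s^2)(1+s)-s(3+2s)(4-s^2)(3-2s^2)\\
&=12-24s-18s^2+39s^3+16s^4-12s^5-4s^6 .
\end{align*}
On $[1/2,1]$ we have $P^{(4)}(s)=384-1440s-1440s^2<0$, so $P''$ is concave there. Since $P''(1/2)=91.5$ and $P''(1)=30$, it follows that $P''\ge30$. Finally, $P(3/5)=0.497856$ and $P'(3/5)=0.70176$. Taylor's formula gives $P\ge0.49-(0.71)^2/60>0$ on $[1/2,1]$. \qed

\section{Proof of Remarks \ref{rmk:second} and \ref{rmk:gap}}\label{app:remarks}

\begin{proof}[Proof of Remark \ref{rmk:second}]
Let $m\in(0,1)$ and $v=1-m$. Let $(Z_1,Z_2)$ be the squared moduli of two standard complex Gaussians whose correlation has modulus $\sqrt m$. Their joint density is $v^{-1}e^{-(z_1+z_2)/v}I_0(2\sqrt{mz_1z_2}/v)$, with $I_0$ the modified Bessel function. In \cite{MM19}, $\delta_\ell$ is the supremum of those $\delta$ for which $\delta\log f(m)+\log(1-m)<0$ for all $m>0$, where
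\[
f(m)=\E\{K(Z_1,Z_2)\},\qquad K(z_1,z_2)=\int\frac{p(y-z_1)p(y-z_2)}{p_Y(y)}\,\de y,
\]
and $p_Y$ is the density of $Y$. Below, $c>0$ denotes constants that depend only on $\sigma$.

For Gaussian noise, $p_Y(y)\le e^{\sigma^2/2-y}$. Hence $K(z_1,z_2)\ge c\,e^{(z_1+z_2)/2}$ when $|z_1-z_2|\le1$. If moreover $z_1\in[1/v,2/v]$ and $v$ is small, the asymptotics $I_0(t)\sim e^t/\sqrt{2\pi t}$ show that the joint density is at least
\[
c\,\exp\Big(-\frac{z_1+z_2}{1+\sqrt m}-\frac{\sqrt m\,(\sqrt{z_1}-\sqrt{z_2})^2}v\Big)\ge c\,e^{-(z_1+z_2)/2}.
\]
Integrating over this region gives $f(m)\ge c/(1-m)$ for $m$ close to $1$. Thus the defining condition fails for every $\delta>1$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:gap}]
Take $W=hK+\eps W'$, with $K$ uniform on $\{1,\dots,M\}$ and an independent $W'$ uniform on $[-1,1]$. Let $Z=G^2$. For every $\eps$, we have $1/\du\le\Var(\E\{Z\mid Z+hK\})$. As $M\to\infty$, the total variation distance between the laws of $(Z,\lfloor Z/h\rfloor+K)$ and $(Z,K)$ vanishes. So this variance tends to $\Var(\E\{Z\mid Z\bmod h\})$. As $h\to0$, the fractional part of $Z/h$ becomes uniform in total variation, both under the law of $Z$ and under its size-biased law. Hence $\E\{Z\mid Z\bmod h\}\to1$ in $L^1$, and also in $L^2$, since it is bounded in $L^4$. We can therefore fix $h$ and $M$ so that $\du>L$ for all $\eps$.

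Let $\delta=5$, and fix an $\eps$-net of the sphere with at most $(3/\eps)^d$ points. Call a point $\bx'$ of the net \emph{consistent} if $y_i-(\ba_i^*\bx')^2$ is within $9\eps$ of $h{\mathbb Z}$ for at least half of the indices $i$. Given $\bx$, the difference $(\ba_i^*\bx')^2-(\ba_i^*\bx)^2$ is distributed as $2\sqrt{1-\<\bx,\bx'\>^2}\,G_1G_2$, with $G_1,G_2$ independent standard Gaussians.

For the point of the net closest to $\bx$, each index passes the test with probability at least ${\mathbb P}(|G_1G_2|\le4)\ge3/4$. So this point is consistent with probability tending to one. If instead $\<\bx,\bx'\>^2\le1/2$, each index passes with probability at most $C\sqrt\eps$, where $C$ depends only on $h$; to see this, condition on $G_1$ and discard the event $|G_1|\le\sqrt\eps$. The probability that some such point is consistent is at most $(3/\eps)^d\,2^n(C\sqrt\eps)^{n/2}$, which vanishes if $\eps$ is small enough. Hence returning any consistent point achieves \eqref{eq:weak}.
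\end{proof}

\end{document}
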